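\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[square,comma,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{counterexample}[theorem]{Counterexample}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\pp}{\mathfrak{p}}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\AR}{\forall\mathbb{R}}
\newcommand{\exit}{\mathrm{Exit}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\eps}{\varepsilon}

\begin{document}

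\title{Positive Invariance of Semi-Algebraic Sets\\ under Polynomial ODEs is $\AR$-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the complexity of checking whether a semi-algebraic set is positively invariant under a system of polynomial ordinary differential equations. When the set is given by a quantifier-free formula, the coefficients are rational and the dimension $n$ is part of the input, the problem is complete for $\AR$, the class of the universal theory of the reals. Thus one can compute in polynomial time a single universal sentence of real arithmetic that is true exactly when the set is positively invariant. The procedures based on inward sets and exit sets build formulas that can contain exponentially many Lie derivatives. Our proof rests on a characterization of the order to which a polynomial vanishes along a solution, which uses Lie derivatives of order at most $n$ however large that order is. The set need not be open, closed or smooth, and the polynomials may be given by circuits. The result extends to evolution constraints, and to vector fields and sets described using $\max$ as well as arithmetic operations, such as those given by ReLU networks.
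\end{abstract}

\section{Introduction}

A set of states is \emph{positively invariant} if the solutions of a differential equation that start in it stay in it. In control theory and in the verification of hybrid systems such sets serve as proofs of safety: if a positively invariant set contains the initial states and no unsafe state, then no unsafe state is reachable. It is therefore natural to ask how hard these proofs are to check.

For semi-algebraic sets and polynomial ordinary differential equations (ODEs), \citet{LZZ} showed that positive invariance is decidable. \citet{GS} characterized it by the emptiness of two \emph{exit sets} and derived a second decision procedure. Both procedures translate the question into real arithmetic, and the translation can be very large. For a set in disjunctive or conjunctive normal form, with $k$ clauses of at most $m$ atoms, \citet[Thm.~40]{GS} describe the exit sets by up to $km^k\rho(\rho+1)^{k-1}$ basic semi-algebraic sets. Here $\rho$ is the number of Lie derivatives taken of each polynomial. The bound available for $\rho$ in that work is doubly exponential in the dimension, and $\rho$ is at least exponential on simple inputs (Example~\ref{ex:exp}).

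\paragraph{Contributions}
We show that a translation of polynomial size exists and can be computed in polynomial time. For quantifier-free descriptions with rational coefficients, positive invariance of semi-algebraic sets under polynomial ODEs is $\AR$-complete (Theorem~\ref{thm:main}). Checking positive invariance is thus equivalent, under polynomial-time reductions, to checking that one semi-algebraic set is empty. Hardness is easy, and the contribution is the upper bound.

Section~\ref{sec:order} contains the main new ingredient, Theorem~\ref{thm:order}. It expresses the vanishing of the first $M$ Taylor coefficients of a polynomial along a solution in $\R^n$ through Lie derivatives of order at most $n$. The number $M$ enters only as an exponent, so it may be exponentially large. Section~\ref{sec:sentence} turns this characterization into an existential sentence in which the initial point is unknown, and proves Theorem~\ref{thm:main}. Section~\ref{sec:constraints} extends the result to evolution constraints and to circuits with $\max$ gates (Theorem~\ref{thm:max}).

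\section{Preliminaries}

We consider systems $y'=f(y)$ on $\R^n$, $n\geq1$. The vector field $f$ is polynomial until Section~\ref{sec:constraints}. The solution with initial value $x$ is written $\varphi(t,x)$, and times always range over its maximal interval of existence.

\begin{definition}
A set $S\subseteq\R^n$ is \emph{positively invariant} if $\varphi(t,x)\in S$ for all $x\in S$ and $t\geq0$. Its \emph{inward set} and its \emph{exit set} are
\[
\In_f(S)=\{x\mid \varphi(t,x)\in S\text{ for all sufficiently small }t>0\},\qquad
\exit_f(S)=S\setminus\In_f(S).
\]
\end{definition}

\begin{theorem}[{\citealp[Thm.~23]{GS}}]\label{thm:GS}
A set $S$ is positively invariant if and only if $\exit_f(S)=\exit_{-f}(S^c)=\emptyset$.
\end{theorem}

For a polynomial $g(t,y)$, which may depend on time, the \emph{Lie derivative} is
$Lg=\partial_tg+\sum_i f_i\,\partial_{y_i}g$. The $j$-th derivative of the analytic function $t\mapsto g(t,\varphi(t,x))$ is $(L^jg)(t,\varphi(t,x))$. Its \emph{order of vanishing} at $t=0$ is therefore
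\[
\nu_x(g)=\min\{j\geq0\mid (L^jg)(0,x)\neq0\},
\]
with $\nu_x(g)=\infty$ if the function is identically zero. By analyticity, the function has constant sign for small $t>0$. We use the following multiplicity estimate.

\begin{theorem}[{\citealp{Bin16}; see \citealp[Thm.~2]{Bin14}}]\label{thm:mult}
If $p\in\R[y]$ and $f_1,\dots,f_n$ have degree at most $d$, then for every $x$ either $\nu_x(p)=\infty$ or $\nu_x(p)\leq 2^{n+1}(nd)^n$.
\end{theorem}

The cited statement assumes $f(x)\neq0$. If $f(x)=0$, the solution is constant and $\nu_x(p)\in\{0,\infty\}$.

\begin{example}\label{ex:exp}
Let $y_1'=1$ and $y_i'=2^{i-1}y_1\cdots y_{i-1}$ for $2\leq i\leq n$. The solution through the origin is $y_i=t^{2^{i-1}}$, so $\nu_0(y_n)=2^{n-1}$. To see from successive Lie derivatives that the origin is an exit point of $\{y_n=0\}$, one has to take $2^{n-1}$ of them.
\end{example}

In all decision problems, polynomials are given by \emph{circuits} with binary gates $+,-,\times$ and rational constants written in binary. This includes polynomials given by their lists of terms. A semi-algebraic set is given by a Boolean formula, in no particular normal form, with atoms $p<0$ and $p=0$.

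The class $\ER$ consists of the problems that reduce in polynomial time to the truth of existential sentences of real arithmetic, and $\AR$ consists of their complements. Deciding whether a polynomial of degree four has a real zero is $\ER$-complete \citep[see][]{SCM}. By \citet[Thm.~2]{EHM}, a problem is in $\ER$ exactly when its positive instances have certificates, made of bits and real numbers, that a real RAM can verify in polynomial time. In particular, \emph{a reduction proving membership in $\ER$ may begin by guessing polynomially many bits.}

\section{Characterizing the Order of Vanishing Through Rescaled Lie Derivatives}
\label{sec:order}

Fix $f\in\R[y]^n$, $x\in\R^n$, $g\in\R[t,y]$ and an integer $M\geq1$. Introduce variables $u=(u_1,\dots,u_n)$ by putting $y=x+tu$, and define the \emph{rescaled Lie derivatives}
\begin{equation}\label{eq:z}
z_j(t,u)=t^{\,j-M}\,(L^jg)(t,x+tu),\qquad j\geq0.
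\end{equation}
They are polynomials in $t$, $t^{-1}$ and $u$. If $\nu_x(g)\geq M$, they all stay bounded along the solution as $t\to0$. The solution is not available to us. We shall instead ask that $z_0,\dots,z_n$ stay bounded on a family of points with $n$ free parameters.

\begin{definition}
A \emph{selection} $w=(w_1,\dots,w_n)$ is a choice of $n$ entries from the list
\[
u_1,\dots,u_n,\ z_0,\dots,z_{n-1}.
\]
For $t,C\in\R$ and $u,b\in\CC^n$, let $\Psi_w(t,u,b,C)$ be the condition
\[
t\neq0\ \land\ w(t,u)=b\ \land\ \sum_{i=1}^n|u_i|^2+\sum_{j=0}^{n}|z_j(t,u)|^2\leq C.
\]
\end{definition}

Note that $z_n$ is required to be bounded but cannot be selected. We regard $\Psi_w$ as a formula of real arithmetic by separating real and imaginary parts.

\begin{theorem}\label{thm:order}
We have $\nu_x(g)\geq M$ if and only if there are a selection $w$ and a non-zero polynomial $\Delta\in\CC[b_1,\dots,b_n]$ with the following property:
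\begin{itemize}
\item[$(*)$] for every $b\in\CC^n$ with $\Delta(b)\neq0$ there is a $C\in\R$ such that, for all sufficiently small $t>0$, some $u\in\CC^n$ satisfies $\Psi_w(t,u,b,C)$.
\end{itemize}
\end{theorem}

\begin{counterexample}
Boundedness alone, without the free parameter $b$, would not suffice. Take $n=1$, $f=0$, $x=0$ and $g=(y-t)^k$ with $k\geq2$, so that $\nu_0(g)=k$. Then
\[
z_0=t^{k-M}(u-1)^k,\qquad z_1=-k\,t^{k-M}(u-1)^{k-1},
\]
and both vanish at $u=1$ whatever $M$ is. Condition $(*)$ does find the right threshold. For $M\leq k$ it holds with $w=u$. For $M>k$, imposing $u=b\neq1$ makes $z_0$ unbounded, and imposing $z_0=b\neq0$ gives $|z_1|=k|b|^{1-1/k}t^{-(M-k)/k}$, which is also unbounded.
\end{counterexample}

Both directions of the proof use the derivation
\[
D=t\,\partial_t+\sum_{i=1}^n\bigl(f_i(x+tu)-u_i\bigr)\partial_{u_i}
\]
of $\CC[t,t^{-1},u]$. Since $D(x_i+tu_i)=tf_i(x+tu)$, it is the operator $tL$ written in the variables $(t,u)$. Hence
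\begin{equation}\label{eq:D}
Dt=t,\qquad Du_i=f_i(x+tu)-u_i,\qquad Dz_j=(j-M)z_j+z_{j+1}.
\end{equation}

\subsection{Necessity}

Let $B$ be the $\CC$-subalgebra of $\CC[t,t^{-1},u]$ generated by $t$, the $u_i$ and all the $z_j$. For $j\geq M$ we have $z_j\in\CC[t,u]$, so $B$ is finitely generated. It is a domain with fraction field $\CC(t,u)$ and thus has dimension $n+1$. By \eqref{eq:D}, $DB\subseteq B$.

\begin{lemma}\label{lem:prime}
Suppose $\nu_x(g)\geq M$. Then there are a prime ideal $\pp$ of $B$, minimal among those containing $t$, and a selection $w$ such that $\dim B/\pp=n$ and the images of $w_1,\dots,w_n$ in $B/\pp$ are algebraically independent over $\CC$.
\end{lemma}

\begin{proof}
Substituting the Taylor series of $(\varphi(t,x)-x)/t$ for $u$ defines a homomorphism $B\to\CC((t))$. It sends $z_j$ to $t^{j-M}\frac{d^j}{dt^j}g(t,\varphi(t,x))$, which is a power series because $\nu_x(g)\geq M$. So $B$ is mapped into $\CC[[t]]$, and $t$ is not a unit of $B$. Let $\pp$ be a minimal prime over $tB$. By Krull's principal ideal theorem it has height one, so the fraction field $\kappa$ of $B/\pp$ has transcendence degree $n$ over $\CC$.

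Next, $D\pp\subseteq\pp$. This is a standard fact \citep{Sei}, and we recall the argument. The derivation $D$ extends to the local ring $B_\pp$ and preserves $tB_\pp$, as $Dt=t$. If $h\in\pp$, minimality gives $h^e\in tB_\pp$ for some $e\geq1$, and hence $D^e(h^e)\in tB_\pp$. By the Leibniz rule, $D^e(h^e)\equiv e!\,(Dh)^e$ modulo $h$. Therefore $Dh\in\pp$.

Thus $D$ induces a derivation of $\kappa$, which we also call $D$. Denote images in $\kappa$ by a tilde, and let $\kappa_j$ be the field of elements of $\kappa$ that are algebraic over
\[
F_j=\CC(\tilde u_1,\dots,\tilde u_n,\tilde z_0,\dots,\tilde z_{j-1}).
\]
We claim that $\kappa_n=\kappa$. If $\tilde z_j\notin\kappa_j$ for each $j=0,\dots,n-1$, then $F_n$ has transcendence degree at least $n$ and the claim holds. Otherwise $\tilde z_j\in\kappa_j$ for some $j<n$. By \eqref{eq:D}, $D$ then maps the generators of $F_j$, and so all of $F_j$, into $\kappa_j$. Differentiating the minimal polynomial over $F_j$ of an element of $\kappa_j$ shows that $D\kappa_j\subseteq\kappa_j$. The identity $\tilde z_{i+1}=D\tilde z_i-(i-M)\tilde z_i$ now puts every $\tilde z_i$ in $\kappa_j$. As $\tilde t=0$, we get $\kappa_j=\kappa$, and the claim holds again.

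So $F_n$ has transcendence degree $n$, and $n$ of its $2n$ generators are algebraically independent.
\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:order}]
Take $\pp$ and $w$ from Lemma~\ref{lem:prime}. Let $X$ be the irreducible complex affine variety with coordinate ring $B$. The prime $\pp$ defines an $n$-dimensional irreducible component of $\{t=0\}\subset X$. Let $Y$ be this component with the other components removed, so that $Y$ is a non-empty open subset of $\{t=0\}$. The map $w\colon Y\to\CC^n$ is a dominant morphism between varieties of the same dimension. Hence there is a polynomial $\Delta\neq0$ such that its fibre over $b$ is finite and non-empty whenever $\Delta(b)\neq0$.

Fix such a $b$ and a point $P$ of the fibre. Then $P$ is an isolated point of $\{t=0,\ w=b\}$. The set $\{w=b\}$ is cut out of $X$ by $n$ equations and $\dim X=n+1$, so it contains an irreducible curve $\Gamma$ through $P$. The function $t$ is not identically zero on $\Gamma$, since $P$ is isolated. Let $\psi$ be a non-constant holomorphic map from a disc to $\Gamma$ with $\psi(0)=P$. Then $t\circ\psi$ is non-constant and vanishes at $0$.

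On a smaller closed disc around $0$, the functions $u_i\circ\psi$ and $z_0\circ\psi,\dots,z_n\circ\psi$ are bounded, because $u_i$ and $z_j$ are regular on $X$. By the open mapping theorem, $t\circ\psi$ takes all sufficiently small positive values on that disc. Where $t\neq0$, the regular function $z_j$ is given by \eqref{eq:z}. This proves $(*)$.
\end{proof}

\subsection{Bounded Derivations and Sufficiency}

We prove sufficiency in a form that tolerates infinitesimal changes of the data, as this will be needed in Section~\ref{sec:sentence}.

Let $\E$ be the field of formal Puiseux series in $\eps$ with complex coefficients. Let $\OO$ be the subring of series without negative exponents, and let $h\mapsto\bar h$ be the homomorphism $\OO\to\CC$ that takes the constant term. The series with real coefficients form a real closed field $\E_\R$, in which $\eps$ is a positive infinitesimal, and $\E=\E_\R[\sqrt{-1}]$. An element of $\E$ lies in $\OO$ if and only if its squared modulus is at most some real number. Call a derivation of $\E$ \emph{bounded} if it maps $\OO$ into $\OO$. We use two standard facts.
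\begin{enumerate}
\item[(F1)] If a formula with real parameters and one free variable holds for all sufficiently small positive reals, then it holds in $\E_\R$ at $\eps$. This follows from quantifier elimination, since a polynomial has the same sign at $\eps$ as just to the right of $0$.
\item[(F2)] Let $\beta_1,\dots,\beta_e\in\CC$ be algebraically independent over a subfield $F$. After completing them to a transcendence basis, we can extend each $\partial/\partial\beta_i$ to a derivation of $\CC$ vanishing on $F$. Applied coefficient by coefficient, it gives a bounded derivation of $\E$ vanishing on $F$ and on $\eps$.
\end{enumerate}
The definitions of $L$, $z_j$ and $D$, and the identities \eqref{eq:D}, make sense when the coordinates of $x$ and the coefficients of $f$ and $g$ lie in $\OO$.

\begin{lemma}\label{lem:sound}
Let $A$ be a subring of $\OO$, let $x\in A^n$, $f\in A[y]^n$ and $g\in A[t,y]$, and let $w$ be a selection. Let $\xi\in\OO^n$ and $\tau\in\OO$, with $\tau\neq0$ and $\bar\tau=0$. Write $h^*=h(\tau,\xi)$ for $h\in A[t,t^{-1},u]$. Suppose that $z_0^*,\dots,z_n^*\in\OO$, and that there are bounded derivations $\delta_0,\dots,\delta_n$ vanishing on $A$ such that, for $1\leq i,k\leq n$,
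\begin{equation}\label{eq:dual}
\delta_0\tau=\tau,\qquad \delta_0w_k^*=0,\qquad \delta_i\tau=0,\qquad
\delta_iw_k^*=\begin{cases}1&i=k,\\0&i\neq k.\end{cases}
\end{equation}
Then $\nu_{\bar x}(\bar g)\geq M$ with respect to the vector field $\bar f$.
\end{lemma}

\begin{proof}
Let $J$ be the Jacobian matrix of $(t,w)$ with respect to $(t,u)$, evaluated at $(\tau,\xi)$. For any derivation $\delta$ vanishing on $A$, the chain rule gives
\begin{equation}\label{eq:chain}
(\delta\tau,\delta w^*)^{\mathsf T}=J\,(\delta\tau,\delta\xi)^{\mathsf T}.
\end{equation}
By \eqref{eq:dual}, the left-hand sides for $\delta_0,\dots,\delta_n$ form a basis of $\E^{n+1}$. So $J$ is invertible.

Since $z_n$ is not selected, \eqref{eq:D} shows that $(Dw_k)^*\in\OO$ for all $k$. Hence
\[
\delta=\delta_0+\sum_{k=1}^n(Dw_k)^*\,\delta_k
\]
is a bounded derivation vanishing on $A$. It satisfies $\delta\tau=(Dt)^*$ and $\delta w^*=(Dw)^*$. The chain rule for $D$ gives $((Dt)^*,(Dw)^*)^{\mathsf T}=J\,((Dt)^*,(Du)^*)^{\mathsf T}$. Comparing this with \eqref{eq:chain} and cancelling $J$, we obtain $\delta\xi=(Du)^*$. Consequently $\delta(h^*)=(Dh)^*$ for every $h\in A[t,t^{-1},u]$.

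In particular $z_{j+1}^*=\delta z_j^*-(j-M)z_j^*$. As $\delta$ is bounded, induction gives $z_j^*\in\OO$ for \emph{all} $j$. For $j<M$, take constant terms in
\[
(L^jg)(\tau,x+\tau\xi)=\tau^{M-j}z_j^*.
\]
The right-hand side gives $0$. The left-hand side gives the $j$-th Lie derivative of $\bar g$ along $\bar f$ at $(0,\bar x)$.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:order}]
Let $F\subset\CC$ be the countable field generated by the coordinates of $x$ and the coefficients of $f$, $g$ and $\Delta$. Choose positive reals $\theta,b_1,\dots,b_n$ that are algebraically independent over $F$. Then $\Delta(b)\neq0$. By $(*)$ and (F1), there are $C\in\R$ and $\xi\in\E^n$ satisfying $\Psi_w(\theta\eps,\xi,b,C)$. Apply Lemma~\ref{lem:sound} with $A=F$, $\tau=\theta\eps$, and the derivations $\delta_0=\theta\,\partial/\partial\theta$ and $\delta_i=\partial/\partial b_i$ given by (F2).
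\end{proof}

\section{Characterizing Positive Invariance Through a Single Sentence}
\label{sec:sentence}

Condition $(*)$ alternates quantifiers, and the meaning of ``generic $b$'' and ``small $t$'' in it depends on the point $x$. In an invariance problem $x$ is itself unknown. This section removes both difficulties.

\subsection{Formulas That Hold Eventually}

We say that a formula $\Phi(\omega_1,\dots,\omega_q)$ holds \emph{eventually} if
\[
\exists\rho_1.\ \forall\omega_1>\rho_1.\ \exists\rho_2.\ \forall\omega_2>\rho_2.\ \cdots\ \exists\rho_q.\ \forall\omega_q>\rho_q.\ \Phi(\omega).
\]
If finitely many formulas hold eventually, so does their conjunction. In particular, a formula and its negation cannot both hold eventually. Order monomials lexicographically, with $\omega_q$ the most significant variable. By induction on $q$, a non-zero real polynomial eventually has the sign of its leading coefficient.

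The next lemma is a form of the familiar replacement of generic or infinite quantities by fast-growing integers \citep{Koi99,BC}.

\begin{lemma}\label{lem:eventual}
Let $\Phi(\omega_1,\dots,\omega_q)$ be an existential formula of length $\ell\geq q$ whose polynomials have degree at most two and integer coefficients. There is an integer $K$, given by a fixed polynomial in $\ell$, such that $\Phi$ holds eventually if and only if it holds at the point $\omega^\circ$ with coordinates $\omega^\circ_i=2^{2^{iK}}$.
\end{lemma}

\begin{proof}
Eliminating one block of $k$ quantifiers from a formula with $q$ free variables, degrees at most $d$ and coefficients of bit size at most $\beta$ yields integer polynomials of degree $d^{O(k)}$ and bit size $\beta d^{O(kq)}$ \citep[Thm.~14.16]{BPR}. So $\Phi$ is equivalent to a quantifier-free formula whose polynomials have degree at most $H$ and coefficients of absolute value at most $2^H$, where $H=2^{\ell^{O(1)}}$. Choose $K$ with $\Lambda=2^K\geq H+2$.

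A monomial $\omega^\alpha$ takes the value $2^{\sum_i\alpha_i\Lambda^i}$ at $\omega^\circ$. For monomials of degree at most $H$, these exponents are distinct multiples of $\Lambda$, and they are ordered as the monomials are. If the leading monomial of one of our polynomials has value $2^e$, then the other terms contribute at most
\[
2^{H+e}\sum_{i\geq1}2^{-i\Lambda}\leq2^{e-1}
\]
in absolute value. Thus each polynomial has its eventual sign at $\omega^\circ$. So $\Phi$ holds eventually if $\Phi(\omega^\circ)$ is true, and $\lnot\Phi$ holds eventually otherwise.
\end{proof}

The point $\omega^\circ$ is obtained from $2$ by $qK$ squarings. Hence $\Phi(\omega^\circ)$ can be written, in polynomial time, as an existential sentence.

\subsection{Order Conditions at an Unknown Point}

An \emph{order system} consists of a vector field $f\in\Q[y]^n$, polynomials $h\in\Q[a]$ and $g_1,\dots,g_r\in\Q[a,t,y]$, where $a=(a_1,\dots,a_m)$ and $m\geq n$, and positive integers $M_1,\dots,M_r$ \emph{written in binary}. Put $x(a)=(a_1,\dots,a_n)$. A \emph{solution} is a point $a\in\R^m$ such that
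\[
h(a)=0\qquad\text{and}\qquad \nu_{x(a)}\bigl(g_k(a,\cdot,\cdot)\bigr)\geq M_k\quad(1\leq k\leq r).
\]

Let $W$ be a choice of one selection for each $k$. Write $\Psi^k(a;t,u,b,C)$ for the condition $\Psi_w$ formed from $x(a)$, $g_k(a,\cdot,\cdot)$, $M_k$ and the $k$-th selection. We impose each of these conditions $m+1$ times. Take real parameters, in this order,
\[
\omega=(R,\ \theta_0,b_0,\ \dots,\ \theta_m,b_m,\ C,\ T),\qquad b_i=(b_{i1},\dots,b_{in}),
\]
and let $\Phi_W(\omega)$ state that there are $a\in\R^m$, $t_i\in\R$ and $u_{ki}\in\CC^n$ with
\begin{equation}\label{eq:Phi}
h(a)=0\ \land\ \|a\|^2\leq R\ \land\ \bigwedge_{i=0}^m\Bigl(Tt_i=\theta_i\ \land\ \bigwedge_{k=1}^r\Psi^k(a;t_i,u_{ki},b_i,C)\Bigr).
\end{equation}
Here $a$ is chosen after the parameters, so they need not be generic for it. The repetition compensates for this: $a$ has only $m$ coordinates and, in a sense made precise below, cannot adapt to all $m+1$ blocks $(\theta_i,b_i)$.

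\begin{proposition}\label{prop:system}
An order system has a solution if and only if $\Phi_W$ holds eventually for some $W$.
\end{proposition}

\begin{proof}
Let $a$ be a solution. For each $k$, Theorem~\ref{thm:order} gives a selection and a polynomial $\Delta_k$. Let $W$ consist of these selections. Eventually in $(R,\theta_0,b_0,\dots,\theta_m,b_m)$, we have $R\geq\|a\|^2$, $\theta_i>0$ and $\Delta_k(b_i)\neq0$ for all $i,k$. For any such values, $(*)$ shows that for all large $C$ and then all large $T$, formula \eqref{eq:Phi} can be satisfied with this $a$ and with $t_i=\theta_i/T$.

Conversely, suppose that $\Phi_W$ holds eventually. Every half-line contains numbers transcendental over a given countable field. Choosing the parameters one after another, we can therefore fix real values of $R$, $\theta_i$, $b_{ij}$ and $C$ such that the $(m+1)(n+1)$ numbers $\theta_i,b_{ij}$ are algebraically independent over $\Q$, and $\Phi_W$ holds for all large $T$. By (F1), it holds in $\E_\R$ with $T=1/\eps$. Take $a$, $t_i$ and $u_{ki}$ satisfying \eqref{eq:Phi} there. Then $t_i=\theta_i\eps$ and $a\in\OO^m$. The point $\bar a$ is real, and $h(\bar a)=0$. We show that $\bar a$ is a solution.

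By (F2) we have $m+1$ blocks of bounded derivations
\[
\partial_{i0}=\theta_i\frac{\partial}{\partial\theta_i},\qquad
\partial_{ij}=\frac{\partial}{\partial b_{ij}}\quad(1\leq j\leq n),\qquad 0\leq i\leq m.
\]
Consider the matrix whose columns are the vectors $\partial_{ij}a\in\OO^m$. It has rank $e\leq m$ over $\E$. Among its non-zero $e\times e$ minors, choose one of least order in $\eps$, and let $I$ be the set of indices of its columns (empty if $e=0$). Every column is a linear combination of those indexed by $I$. By Cramer's rule, the coefficients are, up to sign, quotients of $e\times e$ minors by the chosen minor. They therefore lie in $\OO$.

Since $|I|\leq m$, some block $i$ contains no index from $I$. For $0\leq j\leq n$, write $\partial_{ij}a=\sum_{\iota\in I}\lambda_{j\iota}\,\partial_\iota a$ with $\lambda_{j\iota}\in\OO$, and put
\[
\delta_j=\partial_{ij}-\sum_{\iota\in I}\lambda_{j\iota}\,\partial_\iota.
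\]
These derivations are bounded and vanish on $A=\Q[a]\subset\OO$. The derivations $\partial_\iota$ with $\iota\in I$ belong to other blocks, so they annihilate $t_i$ and $b_i$. Hence $\delta_j$ acts on $t_i$ and $b_i$ as $\partial_{ij}$ does.

Now fix $k$, and put $\tau=t_i$ and $\xi=u_{ki}$. The condition $\Psi^k(a;t_i,u_{ki},b_i,C)$ gives $\xi\in\OO^n$, $z_0^*,\dots,z_n^*\in\OO$ and $w^*=b_i$. So \eqref{eq:dual} holds, and Lemma~\ref{lem:sound} yields $\nu_{x(\bar a)}(g_k(\bar a,\cdot,\cdot))\geq M_k$.
\end{proof}

\subsection{Complexity Analysis}

\begin{lemma}\label{lem:size}
Deciding whether an order system has a solution is in $\ER$.
\end{lemma}

\begin{proof}
We first construct circuits for $L^jg_k$, $j\leq n$. The polynomial $L^jg_k$ is $j!$ times the coefficient of $s^j$ in $g_k(a,t+s,\varphi(s,y))$. Starting from $\gamma=y$, the Picard iteration $\gamma\mapsto y+\int_0^sf(\gamma)$ gives $\varphi(s,y)$ modulo $s^{n+1}$ after $n$ steps. It is thus enough to evaluate the circuit for $f$ $n$ times, and that for $g_k$ once, on series truncated modulo $s^{n+1}$. Each gate costs $O(n^2)$ operations on coefficients, so the resulting circuits have polynomial size.

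Add a variable for $1/t_i$, which also expresses $t_i\neq0$. The powers $t_i^{j-M_k}$ then take $O(\log(M_k+n))$ multiplications. Represent each complex gate by its real and imaginary parts, add a variable and an equation for each real gate, and clear denominators. In polynomial time, this writes $\Phi_W$ as an existential formula with integer polynomials of degree at most two.

The reduction guesses $W$, which takes $2nr$ bits, and outputs the sentence $\Phi_W(\omega^\circ)$. It is correct by Proposition~\ref{prop:system} and Lemma~\ref{lem:eventual}.
\end{proof}

For a list of polynomials $p_1,\dots,p_r\in\Q[y]$, let $\sigma^0(x)\in\{-1,0,1\}^r$ be the vector of their signs at $x$. Let $\sigma^+_f(x)$ be the vector of their signs at $\varphi(t,x)$ for small $t>0$.

\begin{proposition}\label{prop:signs}
Given $f$, $p_1,\dots,p_r$ and $\zeta,\eta\in\{-1,0,1\}^r$, deciding whether some $x\in\R^n$ has $\sigma^0(x)=\zeta$ and $\sigma^+_f(x)=\eta$ is in $\ER$.
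\end{proposition}

\begin{proof}
If the input has length $\ell$, all degrees are at most $2^\ell$. By Theorem~\ref{thm:mult}, every finite order $\nu_x(p_k)$ is at most $\mu=2^{n+1}(n2^\ell)^n$, a number with polynomially many bits.

Reject if $\zeta_k\notin\{0,\eta_k\}$ for some $k$, since continuity rules this out. For each $k$ with $\eta_k\neq0$, guess $N_k\in\{0,\dots,\mu\}$, subject to $N_k=0$ if and only if $\zeta_k\neq0$, and introduce two unknowns $c_k,e_k$. Let $a$ consist of $x$ and these unknowns, and form the order system
\[
h=\sum_{\eta_k\neq0}(\eta_kc_ke_k^2-1)^2,\qquad
(g_k,M_k)=\begin{cases}
\bigl(p_k(y)-c_kt^{N_k},\ N_k+1\bigr)&\text{if }\eta_k\neq0,\\
\bigl(p_k(y),\ \mu+1\bigr)&\text{if }\eta_k=0.
\end{cases}
\]
It has polynomial size, as $t^{N_k}$ is computed by repeated squaring.

The equation $h=0$ can be solved for the $e_k$ exactly when each $c_k$ has sign $\eta_k$. If $\eta_k\neq0$, the $k$-th order condition says that $p_k(\varphi(t,x))=c_kt^{N_k}+O(t^{N_k+1})$. If $\eta_k=0$, it says that $p_k(\varphi(t,x))$ is identically zero. So $x$ has the required sign vectors if and only if it extends to a solution for some guess. Lemma~\ref{lem:size} completes the proof.
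\end{proof}

\begin{theorem}\label{thm:main}
The following problem is $\AR$-complete: given a polynomial vector field $f$ on $\R^n$ and a quantifier-free formula defining $S\subseteq\R^n$, both with rational coefficients, decide whether $S$ is positively invariant. The upper bound holds for polynomials given by circuits. The lower bound holds already for constant vector fields and sets defined by two equations of degree at most four.
\end{theorem}

\begin{proof}
Let $p_1,\dots,p_r$ be the polynomials in the formula. A point $x$ lies in $\exit_f(S)$ if and only if $\sigma^0(x)$ satisfies the formula and $\sigma^+_f(x)$ does not. It lies in $\exit_{-f}(S^c)$ if and only if $\sigma^+_{-f}(x)$ satisfies the formula and $\sigma^0(x)$ does not. To certify that $S$ is not positively invariant, guess one of the two cases and the two sign vectors, evaluate the Boolean formula on them, and apply Proposition~\ref{prop:signs} to $f$ or $-f$. By Theorem~\ref{thm:GS}, this places non-invariance in $\ER$.

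For hardness, let $p(y)$ have degree four. Add a coordinate $y_0$ and take the system $y_0'=1$, $y'=0$. The set $\{y_0=0\land p(y)=0\}$ is positively invariant exactly when it is empty, that is, when $p$ has no real zero.
\end{proof}

The same argument applies at a single point, where it certifies both answers.

\begin{corollary}\label{cor:point}
Given $f$ and $S$ as in Theorem~\ref{thm:main} and a point $x\in\Q^n$, deciding whether $x\in\In_f(S)$ and deciding whether $x\in\exit_f(S)$ are both in $\ER\cap\AR$. In particular, so is deciding whether a polynomial $p\in\Q[y]$ vanishes identically along $\varphi(\cdot,x)$.
\end{corollary}

\begin{proof}
Append the polynomials $y_i-x_i$ to the list, and guess $\zeta$ and $\eta$ with the new entries of $\zeta$ equal to $0$. Proposition~\ref{prop:signs} certifies the true sign vectors at $x$ and no others. These vectors determine both answers. For the last statement take $S=\{p=0\}$.
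\end{proof}

\begin{remark}
The reduction preserves the \emph{existence} of exit points. It does not produce a short formula defining $\exit_f(S)$: in Proposition~\ref{prop:system} the solution is the limit $\bar a$, and a real witness for $\Phi_W(\omega^\circ)$ need not itself be a solution.
\end{remark}

\section{Positive Invariants Under Constraints and Piecewise Polynomial Dynamics}
\label{sec:constraints}

In hybrid systems the evolution is often confined to a set $Q$. One calls $S$ a \emph{continuous invariant} under the constraint $Q$ if $\varphi(T,x)\in S$ whenever $x\in S$, $T\geq0$ and $\varphi([0,T],x)\subseteq Q$. Positive invariance is the case $Q=\R^n$.

We also enlarge the class of dynamics. A \emph{max-circuit} is a circuit with rational constants and binary gates $+,-,\times,\max$. Max-circuits express $\min$, absolute values, saturations and ReLU networks with rational weights. Each gate computes a locally Lipschitz function, so vector fields given in this way have unique solutions. We may assume that a single max-circuit computes the components of $f$ and the functions $p_1,\dots,p_r$ whose signs define $S$ and $Q$.

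A \emph{mode} $\alpha$ chooses one argument of each $\max$ gate. Replacing each such gate by its chosen argument turns every gate $h$ into a polynomial $h^\alpha$. If a $\max$ gate has chosen argument $h_1$ and other argument $h_2$, we call $h_1^\alpha-h_2^\alpha$ a \emph{guard}. By induction along the circuit, $h=h^\alpha$ for all gates at every point where all guards are non-negative.

Let $\varphi^\alpha$ be the flow of $f^\alpha$. The mode $\alpha$ is \emph{active at $x$} if all its guards are non-negative at $\varphi^\alpha(t,x)$ for all small $t\geq0$. In that case uniqueness of solutions gives
\begin{equation}\label{eq:mode}
\varphi(t,x)=\varphi^\alpha(t,x)\quad\text{and}\quad p_k(\varphi(t,x))=p_k^\alpha(\varphi^\alpha(t,x))\qquad\text{for small }t\geq0.
\end{equation}

\begin{lemma}\label{lem:mode}
At every point some mode is active. Consequently each $p_k(\varphi(t,x))$ has constant sign for small $t>0$.
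\end{lemma}

\begin{proof}
Order $\R[[t]]$ by the sign of the lowest non-zero coefficient. This is a total order, so the circuit can be evaluated on formal series. Truncation modulo $t^k$ is weakly monotone, so it commutes with $\max$ as well as with the ring operations. Thus the map $\gamma\mapsto x+\int_0^tf(\gamma)$ takes tuples that agree modulo $t^k$ to tuples that agree modulo $t^{k+1}$. It therefore has a fixed point $\gamma\in\R[[t]]^n$.

Let $\alpha$ choose, at each $\max$ gate, an argument that attains the maximum on the input $\gamma$. Then $\gamma$ is the formal solution of $y'=f^\alpha(y)$ with $y(0)=x$, so it is the Taylor series of the analytic function $\varphi^\alpha(\cdot,x)$. Each guard has a non-negative Taylor series along this solution, and hence is non-negative for small $t\geq0$. The second statement follows from \eqref{eq:mode}.
\end{proof}

For polynomial data, the next lemma is the characterization of \citet[Thm.~19]{LZZ}.

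\begin{lemma}\label{lem:constraint}
The set $S$ fails to be a continuous invariant under $Q$ if and only if there is a point $x$ such that
\begin{enumerate}
\item[(a)] $x\in S\cap Q$, and $\varphi(t,x)\in Q\setminus S$ for all small $t>0$; or
\item[(b)] $x\in Q\setminus S$, and $\varphi(-t,x)\in S\cap Q$ for all small $t>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
In either case a short piece of the solution through $x$ lies in $Q$, starts in $S$ and ends outside $S$. Conversely, let $x_0\in S$, $\varphi([0,T],x_0)\subseteq Q$ and $\varphi(T,x_0)\notin S$. Put $t_*=\inf\{t\in[0,T]\mid\varphi(t,x_0)\notin S\}$ and $x=\varphi(t_*,x_0)$. If $x\notin S$, then $t_*>0$ and (b) holds. If $x\in S$, then $t_*<T$, and $\varphi(t,x)\notin S$ for arbitrarily small $t>0$. By Lemma~\ref{lem:mode} this is so for all small $t>0$, and (a) holds.
\end{proof}

\begin{theorem}\label{thm:max}
Let $f$ be given by a max-circuit, and let $S$ and $Q$ be given by Boolean combinations of sign conditions on max-circuits. Deciding whether $S$ is a continuous invariant under $Q$ is $\AR$-complete.
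\end{theorem}

\begin{proof}
Hardness is contained in Theorem~\ref{thm:main}. To certify case (a) of Lemma~\ref{lem:constraint}, guess a mode $\alpha$, together with sign vectors $\zeta,\eta$ for the list consisting of the $p_k^\alpha$ and the guards. Check that the guards have non-negative entries in both vectors, that $\zeta$ satisfies $S\land Q$, and that $\eta$ satisfies $Q\land\lnot S$. Then apply Proposition~\ref{prop:signs} to the polynomial vector field $f^\alpha$.

If $x$ realizes these sign vectors, then $\alpha$ is active at $x$, and (a) follows from \eqref{eq:mode}. Conversely, if (a) holds at $x$, Lemma~\ref{lem:mode} supplies an active mode, and this mode with its sign vectors at $x$ is a successful guess. Case (b) is treated in the same way, with $-f$ in place of $f$ and $S^c$ in place of $S$.
\end{proof}

\section{Related Work}

The closest work is that of \citet{LZZ} and \citet{GS}, the latter building on the exit sets of \citet{Conley}. We use their reduction of invariance to a local question and change the way that question is expressed in arithmetic. Complete axiomatizations of semi-algebraic invariance were given by \citet{PT} and, using exit sets, by \citet{PP}. All these methods take Lie derivatives until a chain of ideals stabilizes, and \citet{NY} bounded the length of that chain. \citet{SP} treat algebraic invariants by differential elimination. \citet{AMT} proved NP-hardness of several invariance problems. We know of no earlier proof of membership in $\AR$ for general semi-algebraic sets.

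Multiplicity estimates that are singly exponential in the dimension are due to \citet{Gab} and \citet{Bin16}. Using them in place of the chain bound reduces the exit set formulas to singly exponential size, but Example~\ref{ex:exp} shows that truncating the sequence of derivatives cannot give polynomial size. We need these estimates only to know that an order has polynomially many bits. Gabrielov's method also involves only about $n$ Lie derivatives. It applies them to a deformation of the polynomial and obtains the order as a sum of Euler characteristics, whereas we need an existential certificate.

Several tools in our proofs are classical. The ring $B$ is an affine blow-up algebra, and the stability of minimal primes under a derivation is treated by \citet{Sei}. The transcendence degree argument in Lemma~\ref{lem:prime} is standard in differential algebra. Its use here is a non-linear analogue of the stabilization of lattices in \citet{GL}. Lemma~\ref{lem:sound} adapts the known principle that boundedness of a derivation at a divisorial valuation can be tested on a suitable transcendence basis. The use of $m+1$ generic blocks against $m$ unknowns follows the witness sequences of \citet{Koi97,Koi99}, and the elimination of infinitesimal quantifiers was studied by \citet{BC}. Lemma~\ref{lem:mode} is a non-Zeno property of the kind proved for conewise linear systems by \citet{CPS}.

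The last problem in Corollary~\ref{cor:point} is the zeroness problem for constructible differentially finite series in one variable. \citet{Cle} gives a doubly exponential algorithm for such series in several variables, a case we do not treat. Finally, upper bounds for $\ER$ now transfer to invariance checking. These include PSPACE \citep{Canny} and the counting hierarchy bounds announced in the preprints of \citet{Mei} and \citet{OAI}.

\section*{Conclusion}

For rational data, checking a semi-algebraic invariant of a polynomial system has the same complexity, up to polynomial-time reductions, as checking a universal sentence of real arithmetic. This remains true with evolution constraints and $\max$ gates. The reason is that vanishing of any order along a solution in $\R^n$ can be certified with Lie derivatives of order at most $n$.

The result concerns worst-case complexity. Our sentences use auxiliary variables and very large constants, and we make no claim about their performance in current solvers. The proof also relies on polynomial modes, and it does not cover arbitrary locally Lipschitz semi-algebraic vector fields given by their graphs.

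\begin{thebibliography}{99}

\bibitem[Ahmadi et~al.(2013)]{AMT}
A.~A. Ahmadi, A.~Majumdar and R.~Tedrake. Complexity of ten decision problems in continuous time dynamical systems. In \emph{American Control Conference}, 2013.

\bibitem[Basu et~al.(2006)]{BPR}
S.~Basu, R.~Pollack and M.-F. Roy. \emph{Algorithms in Real Algebraic Geometry}. Springer, second edition, 2006.

\bibitem[Binyamini(2014)]{Bin14}
G.~Binyamini. Multiplicity estimates, analytic cycles and Newton polytopes. arXiv:1407.1183, 2014.

\bibitem[Binyamini(2016)]{Bin16}
G.~Binyamini. Multiplicity estimates: a Morse-theoretic approach. \emph{Duke Math. J.} 165, 2016.

\bibitem[B\"urgisser and Cucker(2009)]{BC}
P.~B\"urgisser and F.~Cucker. Exotic quantifiers, complexity classes, and complete problems. \emph{Found. Comput. Math.} 9, 2009.

\bibitem[Camlibel et~al.(2006)]{CPS}
M.~K. Camlibel, J.-S. Pang and J.~Shen. Conewise linear systems: non-Zenoness and observability. \emph{SIAM J. Control Optim.} 45, 2006.

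\bibitem[Canny(1988)]{Canny}
J.~Canny. Some algebraic and geometric computations in PSPACE. In \emph{STOC}, 1988.

\bibitem[Clemente(2024)]{Cle}
L.~Clemente. Weighted basic parallel processes and combinatorial enumeration. arXiv:2407.03638, 2024.

\bibitem[Conley(1978)]{Conley}
C.~Conley. \emph{Isolated Invariant Sets and the Morse Index}. American Mathematical Society, 1978.

\bibitem[Erickson et~al.(2020)]{EHM}
J.~Erickson, I.~van der Hoog and T.~Miltzow. Smoothing the gap between NP and $\ER$. In \emph{FOCS}, 2020. arXiv:1912.02278.

\bibitem[Gabrielov(1999)]{Gab}
A.~Gabrielov. Multiplicity of a zero of an analytic function on a trajectory of a vector field. In \emph{The Arnoldfest}, Fields Inst. Commun. 24, 1999. arXiv:math/9702229.

\bibitem[G\'erard and Levelt(1973)]{GL}
R.~G\'erard and A.~H.~M. Levelt. Invariants mesurant l'irr\'egularit\'e en un point singulier des syst\`emes d'\'equations diff\'erentielles lin\'eaires. \emph{Ann. Inst. Fourier} 23, 1973.

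\bibitem[Ghorbal and Sogokon(2022)]{GS}
K.~Ghorbal and A.~Sogokon. Characterizing positively invariant sets: inductive and topological methods. \emph{J. Symbolic Comput.} 113, 2022. arXiv:2009.09797.

\bibitem[Koiran(1997)]{Koi97}
P.~Koiran. Randomized and deterministic algorithms for the dimension of algebraic varieties. In \emph{FOCS}, 1997.

\bibitem[Koiran(1999)]{Koi99}
P.~Koiran. The real dimension problem is $\mathrm{NP}_{\R}$-complete. \emph{J. Complexity} 15, 1999.

\bibitem[Liu et~al.(2011)]{LZZ}
J.~Liu, N.~Zhan and H.~Zhao. Computing semi-algebraic invariants for polynomial dynamical systems. In \emph{EMSOFT}, 2011.

\bibitem[Meiburg(2026)]{Mei}
A.~Meiburg. $\ER\subseteq\mathsf{CH}$. arXiv:2610.10514, 2026.

\bibitem[Novikov and Yakovenko(1999)]{NY}
D.~Novikov and S.~Yakovenko. Trajectories of polynomial vector fields and ascending chains of polynomial ideals. \emph{Ann. Inst. Fourier} 49, 1999.

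\bibitem[OpenAI(2026)]{OAI}
OpenAI. Existential--universal real sentences in the counting hierarchy. Preprint, \texttt{github.com/openai/math}, 2026.

\bibitem[Panja and Platzer(2026)]{PP}
P.~Panja and A.~Platzer. Complete semialgebraic invariance axiomatization: topological properties. arXiv:2612.13161, 2026.

\bibitem[Platzer and Tan(2020)]{PT}
A.~Platzer and Y.~K. Tan. Differential equation invariance axiomatization. \emph{J. ACM} 67, 2020.

\bibitem[Schaefer et~al.(2024)]{SCM}
M.~Schaefer, J.~Cardinal and T.~Miltzow. The existential theory of the reals as a complexity class: a compendium. arXiv:2407.18006, 2024.

\bibitem[Seidenberg(1967)]{Sei}
A.~Seidenberg. Differential ideals in rings of finitely generated type. \emph{Amer. J. Math.} 89, 1967.

\bibitem[Simmons and Platzer(2023)]{SP}
W.~Simmons and A.~Platzer. Differential elimination and algebraic invariants of polynomial dynamical systems. arXiv:2301.10935, 2023.

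\end{thebibliography}

\end{document}
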